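# Best-Arm Identification with Knapsacks: A Short Proof of Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) samples two Gaussian treatments in continuous time, subject to several resource constraints, and then implements one of them. The main theorem of Vemulapati (2026) says that a fixed, variance-minimizing allocation attains the minimax regret. We give a short direct proof. Adding one independent normal variable to the terminal score of any policy makes it exactly standard normal, and the sharp lower bound follows from a pointwise inequality. The implementation rule in the original statement can fail when several constraints bind. We prove the theorem with a corrected rule and prior, which coincide with the original ones whenever the original statement is true. We also give a separate short proof of the companion theorem on adaptive stopping.

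## 1 Introduction

Why can an experimenter with two treatments and limited resources not lower her worst-case regret by adapting to the data? Vemulapati (2026) studies this problem, best-arm identification with knapsacks (BAIwK), by reducing it to a problem with one resource. He measures time by expenditure, shows that beliefs under a suitable two-point prior evolve in the same way for all sampling rules, and selects a binding resource by Lagrange multipliers.

We work only with the data available at the end of the experiment. Along one line of mean vectors, the likelihood of any policy is $\exp(\theta Z-\theta^2I/2)$, and feasibility forces $I\le1$. Adding independent normal noise of variance $1-I$ to $Z$ produces a variable with the moment generating function of $N(0,1)$. The lower bound is then one Gaussian integral. The proof uses no multipliers, change of clock, belief process or characterization of Brownian motion, and it does not pass through the one-resource case.

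The original statement needs a correction. It weights the observations by the costs of a single binding resource, and when two constraints bind this can give infinite worst-case regret. The right rule compares the two sample means. Theorem 2 proves this for any number of resources, and Proposition 1 shows that it is the original assertion in every instance where that assertion holds.

### 1.1 Outline

Section 2 credits earlier work and Section 3 gives the model. Section 4 treats adaptive stopping, with the proof in Appendix A. Section 5 contains the main theorem and its complete proof, and depends only on Section 3. Theorems 1 and 2 are numbered as in Vemulapati (2026).

## 2 Related literature

**BAI under resource constraints.** Li et al. (2023) and Li and Cheung (2024, 2026) bound the probability of misidentification with many arms and several resources. The exact two-arm minimax problem considered here, and its optimal allocation, are due to Vemulapati (2026).

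**Minimax sampling.** The closest earlier argument is that of Adusumilli (2022, 2024), who proves that the allocation of Neyman (1934) is minimax optimal under equal sampling costs. He obtains the likelihood ratio from Girsanov's theorem and chooses a two-point prior under which its logarithm is a Brownian motion with drift, whatever the sampling rule. Vemulapati adapts this argument. We take from these papers the idea behind the prior and the calculation of the upper bound. Our simplification is in the lower bound.

**Optimal stopping.** Sequential testing with costly observations goes back to Wald (1947) and Arrow et al. (1949). DeGroot (1960) solved a minimax version for a single Brownian motion. Appendix A uses an idea of Morris and Strack (2019), that expected sampling cost is determined by the terminal belief, and derives the identity it needs.

**Comparison of Gaussian experiments.** Completing a random variance to a constant with independent noise is a familiar device in martingale limit theory; see, for example, Bolthausen (1982). In discrete time, our testing inequality (7) also follows from the fully adaptive composition theorem for Gaussian differential privacy. Smith and Thakurta (2022) prove that theorem by an online Cholesky construction, and Koskela et al. (2022) by a supermartingale argument. We use none of these results.

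## 3 Setup

**The experiment.** Arms $a\in\{0,1\}$ have unknown means $\boldsymbol\mu=(\mu_1,\mu_0)\in\mathbb R^2$ and known standard deviations $\sigma_a>0$. The DM chooses sampling rates $\pi_a(r)\ge0$. Observation times $q_a$ and cumulative rewards $x_a$ start at zero and satisfy
$$
\mathrm dq_a=\pi_a\,\mathrm dr,\qquad \mathrm dx_a=\mu_a\pi_a\,\mathrm dr+\sigma_a\sqrt{\pi_a}\,\mathrm dW_a, \tag{1}
$$
where $W_0,W_1$ are independent Brownian motions. Let $\mathcal F_r$ be generated by the data up to $r$ and, if the DM randomizes, an independent seed. A sampling rule must be progressively measurable for this filtration. As usual, (1) must have a solution that is unique in law on each interval $[0,r]$, so that regret is well defined. We write $\mathbb P_{\boldsymbol\mu}$ for this law. In both problems below, $q(r)$ is bounded for each $r$.

**The likelihood.** For every sampling rule,
$$
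\frac{\mathrm d\mathbb P_{\boldsymbol\mu}}{\mathrm d\mathbb P_{\mathbf 0}}\bigg|_{\mathcal F_r}
=\exp\sum_{a}\frac{\mu_ax_a(r)-\mu_a^2q_a(r)/2}{\sigma_a^2}. \tag{2}
$$
This is the continuous-time form of a product of normal density ratios, and it follows from Girsanov's theorem (Karatzas and Shreve 1991, Section 3.5). That theorem says that if $H$ is progressively measurable and $\int_0^r|H|^2$ is bounded, then $\exp(\int_0^rH\cdot\mathrm dW-\frac12\int_0^r|H|^2)$ is a probability density under which $W-\int H$ is a Brownian motion on $[0,r]$. Apply it under $\mathbb P_{\mathbf 0}$ with $H_a=\mu_a\sqrt{\pi_a}/\sigma_a$.

**Minimax regret.** At the end of the experiment the DM uses her information to implement an arm $\delta\in\{0,1\}$. With a fixed budget, the regret of a policy $\boldsymbol d=(\pi,\delta)$ is
$$
V(\boldsymbol d;\boldsymbol\mu)=|\mu_1-\mu_0|\;\mathbb P_{\boldsymbol\mu}(\delta\text{ is the worse arm}). \tag{3}
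$$
We omit the exogenous budget, which would only add a constant. For a prior $p$, let $V(\boldsymbol d;p)=\int V(\boldsymbol d;\boldsymbol\mu)\,\mathrm dp$. Suppose that
$$
V(\boldsymbol d^*;\boldsymbol\mu)\le V^*\le V(\boldsymbol d;p^*)\qquad\text{for all }\boldsymbol\mu\text{ and }\boldsymbol d. \tag{4}
$$
Then $V(\boldsymbol d^*;p^*)=\sup_p\inf_{\boldsymbol d}V=\inf_{\boldsymbol d}\sup_pV=V^*$. That is, $\boldsymbol d^*$ is **minimax optimal** and $p^*$ is **least favorable**. We prove both theorems in the form (4).

## 4 Minimax optimal policy – Wald problem

In the Wald problem, arm $a$ costs $c_a>0$ per unit of observation and $r$ measures expenditure, so $c_0\pi_0+c_1\pi_1=1$. The DM also chooses a stopping time $\rho$. The rule $\delta$ is $\mathcal F_\rho$-measurable, and $\mathbb E_{\boldsymbol\mu}[\rho]$ is added to (3). Put
$$
S=\sigma_0\sqrt{c_0}+\sigma_1\sqrt{c_1},\qquad X(r)=\frac{\sqrt{c_1}\,x_1(r)}{\sigma_1}-\frac{\sqrt{c_0}\,x_0(r)}{\sigma_0}.
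$$
Let $w\approx1.178$ be the positive root of
$$
\frac1w+\frac1{\sinh w}=\frac2{1+e^{-w}}. \tag{5}
$$
There is exactly one, since the left side decreases from $\infty$ to $0$ and the right side is positive and increasing. Define $\theta^*=((w+\sinh w)/S)^{1/3}$ and $\gamma^*=w/(2\theta^*)$.

**Theorem 1.** *A minimax optimal policy for the Wald problem is*
$$
\pi_a^*=\frac{\sigma_a}{S\sqrt{c_a}},\qquad \rho^*=\inf\{r:|X(r)|\ge\gamma^*\},\qquad \delta^*=1\{X(\rho^*)\ge0\}.
$$
*The uniform prior on the two points $\pm\theta^*(\sigma_1\sqrt{c_1},-\sigma_0\sqrt{c_0})$ is least favorable.*

With $\eta=(2/S)^{1/3}$, we have $2\theta^*\approx2.1961\,\eta$ and $\gamma^*\approx0.5364/\eta$. These agree, to the digits shown, with the numerical constants $\Delta^*$ and $\gamma^*$ in Vemulapati (2026).

The proof is in Appendix A. Wald's identity bounds the Bayes regret of any policy below by an average of the regrets of threshold policies, and two derivatives locate the saddle point.

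## 5 Minimax optimal policy – BAIwK

### 5.1 Setup

There are $D$ resources with budgets $\boldsymbol\rho=(\rho_1,\dots,\rho_D)$, all positive. A unit of observation of arm $a$ uses $\mathrm A_{ja}\ge0$ units of resource $j$. We assume only that $\mathrm A$ has no zero column, which is weaker than the original assumption $\operatorname{rank}\mathrm A=2$. The set
$$
K=\{q\in\mathbb R^2_{\ge0}:\mathrm Aq\le\boldsymbol\rho\}
$$
is then compact and convex. The experiment runs over $0\le r\le\rho_1$, and a policy is feasible if $q(\rho_1)\in K$.

Vemulapati also assumes that resources arrive in proportion to their budgets. This can only shrink the class of policies. The policy below consumes resource $j$ at a constant rate of at most $\rho_j/\rho_1$, so the theorem holds with or without that assumption.

### 5.2 Minimax optimal decision rule

Let $q^*$ minimize
$$
v(q)=\frac{\sigma_0^2}{q_0}+\frac{\sigma_1^2}{q_1}
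$$
over $K$. The minimizer exists, is unique and has positive coordinates, because $v$ is strictly convex and tends to infinity at the axes. Set
$$
s=\sqrt{v(q^*)},\qquad h_a=\frac{\sigma_a^2}{s\,q_a^*},\qquad\text{so that}\quad h_0+h_1=s.
$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and let $u\approx0.752$ maximize $t\,\Phi(-t)$ over $t\ge0$.

**Theorem 2.** *A minimax optimal policy for BAIwK is*
$$
\pi_a^*=\frac{q_a^*}{\rho_1},\qquad \delta^*=1\left\{\frac{x_1(\rho_1)}{q_1^*}\ge\frac{x_0(\rho_1)}{q_0^*}\right\}.
$$
*The uniform prior $p^*$ on the two points $\pm u\,(h_1,-h_0)$ is least favorable, and the minimax regret is $V^*=s\,u\,\Phi(-u)$.*

*Proof.* Write $x_a,q_a$ for terminal values.

*Upper bound.* Under $\pi^*$, the difference $x_1/q_1^*-x_0/q_0^*$ has law $N(\mu_1-\mu_0,s^2)$. With $t=|\mu_1-\mu_0|/s$, the regret is therefore $s\,t\,\Phi(-t)\le V^*$.

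*Lower bound.* Fix any feasible policy, and let $\mathbb P_\theta$ be its law when $\boldsymbol\mu=\theta(h_1,-h_0)$. By (2), the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is
$$
L_\theta=e^{\theta Z-\theta^2I/2},\qquad\text{where}\quad Z=\frac{h_1x_1}{\sigma_1^2}-\frac{h_0x_0}{\sigma_0^2},\quad I=\sum_a\frac{h_a^2q_a}{\sigma_a^2}.
$$
The segment from the minimizer $q^*$ to $q$ lies in $K$, so
$$
0\le\nabla v(q^*)\cdot(q-q^*)=\sum_a\frac{\sigma_a^2(q_a^*-q_a)}{(q_a^*)^2}=s^2(1-I).
$$
We may therefore define $Y=Z+\sqrt{1-I}\,\xi$, where $\xi\sim N(0,1)$ is independent of the experiment. Integrating out $\xi$ gives
$$
\mathbb E_0\big[e^{\theta Y-\theta^2/2}\,\big|\,\mathcal F_{\rho_1}\big]=L_\theta\qquad(\theta\in\mathbb R). \tag{6}
$$
Since $\mathbb E_0L_\theta=1$, we get $\mathbb E_0e^{\theta Y}=e^{\theta^2/2}$ for all $\theta$. Hence $Y$ is standard normal under $\mathbb P_0$. As $\delta$ is $\mathcal F_{\rho_1}$-measurable, (6) also gives
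$$
\begin{aligned}
\mathbb P_u(\delta=0)+\mathbb P_{-u}(\delta=1)
&=\mathbb E_0\big[(1-\delta)\,e^{uY-u^2/2}+\delta\,e^{-uY-u^2/2}\big]\\
&\ge\mathbb E_0\big[e^{-u|Y|-u^2/2}\big]
=2\int_0^\infty\varphi(y+u)\,\mathrm dy=2\Phi(-u).
\end{aligned} \tag{7}
$$
At both support points of $p^*$, an error costs $u(h_0+h_1)=us$. Thus $V(\boldsymbol d;p^*)\ge s\,u\,\Phi(-u)$, which proves (4). $\square$

#### 5.2.1 Discussion

**Comparison with the earlier argument.** The earlier proofs start from the same likelihood and then identify the law of the whole likelihood-ratio process. That step rests on Lévy's characterization of Brownian motion, and it needs all policies to gain information at the same rate. With several constraints they need not do so. To complete that route, one must combine the constraints into a single budget, change the clock to that budget, and account for policies that leave part of it unspent. The variable $Y$ replaces all of these steps.

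Our lower bound uses only (2) and the convexity of $K$. It therefore holds unchanged for Gaussian observations in discrete time, where it is attained if $q^*$ has integer coordinates.

**Comparison with the original statement.** Vemulapati labels the resources so that resource 1 has a positive Lagrange multiplier $\lambda_1^*$. In particular, $\sum_a\mathrm A_{1a}q_a^*=\rho_1$. His sampling rule is $\pi^*$. His implementation rule and the support of his symmetric prior are
$$
1\left\{\frac{\sqrt{\mathrm A_{11}}\,x_1}{\sigma_1}-\frac{\sqrt{\mathrm A_{10}}\,x_0}{\sigma_0}\ge0\right\},
\qquad
\pm\frac{\hat\Delta^*}{2}\big(\sigma_1\sqrt{\mathrm A_{11}},\,-\sigma_0\sqrt{\mathrm A_{10}}\big), \tag{8}
$$
where $\hat\Delta^*=\operatorname{argmax}_\Delta\Delta\,\Phi(-\Delta\sqrt{\rho_1}/2)=2u/\sqrt{\rho_1}$.

**Proposition 1.** *Suppose resource 1 binds at $q^*$, and let $b_a=\sqrt{\mathrm A_{1a}}\,q_a^*/\sigma_a$. If $b_0=b_1$, the rule and prior in (8) are those of Theorem 2. Otherwise the rule in (8), used with $\pi^*$, has infinite worst-case regret.*

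*Proof.* If $b_0=b_1=b$, then $\rho_1=\sum_a\mathrm A_{1a}q_a^*=b^2s^2$, so $b=\sqrt{\rho_1}/s$. Hence $\sqrt{\mathrm A_{1a}}/\sigma_a=b/q_a^*$ and $\sigma_a\sqrt{\mathrm A_{1a}}=\sqrt{\rho_1}\,h_a$, which gives the first claim.

In general, the statistic in (8) has law $N(b_1\mu_1-b_0\mu_0,\rho_1)$. At $(\mu_1,\mu_0)=t(b_0,b_1)$ the rule is a fair coin, and its regret is $|t(b_0-b_1)|/2$. This is unbounded if $b_0\ne b_1$. $\square$

If $\lambda_1^*$ is the only positive multiplier, the first-order condition $\sigma_a^2/(q_a^*)^2=\lambda_1^*\mathrm A_{1a}$ gives $b_0=b_1$. In particular, $D=1$ recovers Corollary 1 of Vemulapati (2026).

The other case does occur under the original hypotheses. Take $\sigma_0=\sigma_1=1$ and the constraints $4q_0+q_1\le5$ and $q_0+4q_1\le5$. Then $q^*=(1,1)$ and both multipliers equal $1/5$. The pair $(b_0,b_1)$ is $(2,1)$ or $(1,2)$, according to which resource is listed first, so (8) fails under either labeling.

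## 6 Conclusion

Along the line spanned by $(h_1,-h_0)$, no feasible policy determines the better arm more reliably than one normal observation of $\mu_1-\mu_0$ with variance $s^2$. The variance-minimizing allocation supplies such an observation at every value of the means, and so it is minimax optimal. The argument relies on regret being governed by a single difference of means, and it does not address three or more arms.

## References

Adusumilli, Karun. 2022. "Neyman allocation is minimax optimal for best arm identification with two arms." arXiv:2204.05527.

Adusumilli, Karun. 2024. "How to sample and when to stop sampling: The generalized Wald problem and minimax policies." arXiv:2210.15841.

Arrow, Kenneth J., David Blackwell, and M. A. Girshick. 1949. "Bayes and minimax solutions of sequential decision problems." *Econometrica* 17: 213–244.

Bolthausen, Erwin. 1982. "Exact convergence rates in some martingale central limit theorems." *Annals of Probability* 10: 672–688.

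DeGroot, Morris H. 1960. "Minimax sequential tests of some composite hypotheses." *Annals of Mathematical Statistics* 31: 1193–1200.

Karatzas, Ioannis, and Steven E. Shreve. 1991. *Brownian Motion and Stochastic Calculus.* 2nd ed. Springer.

Koskela, Antti, Marlon Tobaben, and Antti Honkela. 2022. "Individual privacy accounting with Gaussian differential privacy." arXiv:2209.15596.

Li, Shaoang, Lan Zhang, Yingqi Yu, and Xiangyang Li. 2023. "Optimal arms identification with knapsacks." *ICML*, PMLR 202: 20529–20555.

Li, Zitian, and Wang Chi Cheung. 2024. "Best arm identification with resource constraints." *AISTATS*, PMLR 238: 253–261.

Li, Zitian, and Wang Chi Cheung. 2026. "Learning with a budget: Identifying the best arm with resource constraints." arXiv:2602.24146.

Morris, Stephen, and Philipp Strack. 2019. "The Wald problem and the relation of sequential sampling and ex-ante information costs." SSRN 2991567.

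Neyman, Jerzy. 1934. "On the two different aspects of the representative method." *Journal of the Royal Statistical Society* 97: 558–625.

Smith, Adam, and Abhradeep Thakurta. 2022. "Fully adaptive composition for Gaussian differential privacy." arXiv:2210.17520.

Vemulapati, Abhijith. 2026. "Best-arm identification with knapsacks: Minimax policies." OpenReview preprint.

Wald, Abraham. 1947. *Sequential Analysis.* Wiley.

## A Proof of Theorem 1

For $\theta>0$, let $p_\theta$ be the uniform prior on $\pm\theta(\sigma_1\sqrt{c_1},-\sigma_0\sqrt{c_0})$. For $\gamma\ge0$, define
$$
R(\gamma,\theta)=\frac{S\theta}{2}\,(1-\tanh\theta\gamma)+\frac\gamma\theta\tanh\theta\gamma .
$$
Given a policy, let $\mathbb P_\pm$ be its laws at the two support points, and let $\mathbb Q=(\mathbb P_++\mathbb P_-)/2$.

**Lemma 1.** *If $\mathbb E_{\mathbb Q}\rho<\infty$, then $V(\boldsymbol d;p_\theta)\ge\mathbb E_{\mathbb Q}R(|X(\rho)|,\theta)$, with equality when $\delta=1\{X(\rho)\ge0\}$.*

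*Proof.* By (2), $\mathbb P_\pm$ has density $e^{\pm\theta X(r)-\theta^2r/2}$ with respect to $\mathbb P_{\mathbf 0}$ on $\mathcal F_r$. Its density with respect to $\mathbb Q$ is thus $1\pm\tanh\theta X(r)$, a bounded continuous $\mathbb Q$-martingale. Since $\rho$ is almost surely finite, optional stopping shows that the density on $\mathcal F_\rho$ is $1\pm T$, where $T=\tanh\theta X(\rho)$.

An error costs $S\theta$, and its average probability is
$$
\tfrac12\mathbb E_{\mathbb Q}\big[(1-\delta)(1+T)+\delta(1-T)\big]\ge\tfrac12\mathbb E_{\mathbb Q}\big[1-|T|\big],
$$
with equality for the stated rule.

By (1), $X(r)\mp\theta r$ is a $\mathbb P_\pm$-martingale with quadratic variation $r$. Stopped at $\rho$, it is bounded in $L^2$, which gives Wald's identity $\mathbb E_\pm X(\rho)=\pm\theta\,\mathbb E_\pm\rho$. Therefore
$$
\mathbb E_{\mathbb Q}\rho=\frac{\mathbb E_+X(\rho)-\mathbb E_-X(\rho)}{2\theta}=\frac{\mathbb E_{\mathbb Q}[X(\rho)\,T]}{\theta}.
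$$
Since $X(\rho)T=|X(\rho)|\,|T|$, adding the two costs proves the lemma. $\square$

**Lemma 2.** *For all $\gamma\ge0$ and $\theta>0$, we have $R(\gamma^*,\theta)\le R(\gamma^*,\theta^*)\le R(\gamma,\theta^*)$.*

*Proof.* For $\gamma>0$, put $y=2\theta\gamma$. Differentiation gives
$$
\begin{aligned}
\cosh^2(\theta\gamma)\,\partial_\gamma R&=\frac{y+\sinh y-S\theta^3}{2\theta},\\
\cosh^2(\theta\gamma)\,\partial_\theta R&=\frac S4\,(1+e^{-y}-y)-2\gamma^3\,\frac{\sinh y-y}{y^2}.
\end{aligned}
$$
The first expression increases in $\gamma$. The second decreases in $\theta$, because $(\sinh y-y)/y^2$ has a power series with nonnegative coefficients. It is therefore enough to show that both vanish at $(\gamma^*,\theta^*)$.

At that point $y=w$ and $S\theta^3=w+\sinh w$, so the first vanishes. The second, multiplied by $4\theta^3$, equals
$$
(w+\sinh w)(1+e^{-w})-2w\sinh w,
$$
which is zero by (5). $\square$

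*Proof of Theorem 1.* Let $V^*=R(\gamma^*,\theta^*)$. A policy with infinite expected cost under $p_{\theta^*}$ has infinite Bayes regret. For every other policy, Lemmas 1 and 2 give $V(\boldsymbol d;p_{\theta^*})\ge V^*$.

Under the constant rule $\pi^*$, the process $X$ is a Brownian motion with unit variance and drift $(\mu_1-\mu_0)/S$. Its exit time $\rho^*$ has finite mean. By symmetry, the regret of $\boldsymbol d^*=(\pi^*,\rho^*,\delta^*)$ depends only on $\theta=|\mu_1-\mu_0|/S$. If $\theta>0$, the equality case of Lemma 1, followed by Lemma 2, gives
$$
V(\boldsymbol d^*;\boldsymbol\mu)=V(\boldsymbol d^*;p_\theta)=R(\gamma^*,\theta)\le V^*.
$$
If $\theta=0$, the regret is $\mathbb E\rho^*=(\gamma^*)^2=\lim_{\theta\downarrow0}R(\gamma^*,\theta)\le V^*$. This proves (4). $\square$
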